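# SGD on the Linear Bigram Model: A Short Proof of the Bias–Variance Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Bian, Drusvyatskiy and Wang computed the exact finite-time risk of Polyak-averaged mini-batch SGD on the linear bigram model, and derived scaling laws for its bias and variance. We give a shorter, self-contained proof of both theorems. The averaged error of each row is a weighted sum of orthogonal innovations, the first of which is the initial error. One application of the Pythagorean theorem then gives the decomposition: the first term is the bias, and the remaining terms are the variance. No covariance between different times has to be computed. Since every term is nonnegative, the variance scaling law follows from the same scalar inequality as the bias scaling law. The argument gives explicit constants for all step sizes bounded away from the stability threshold.

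## 1. Introduction

Token frequencies in text follow a power law, so the rows of an embedding matrix are trained at very different speeds. Kunstner and Bach [3] quantified this effect for full-batch gradient descent in the linear bigram model. Bian, Drusvyatskiy and Wang [1] added mini-batch noise and Polyak averaging. Their main theorem is an exact bias–variance decomposition, from which they obtain scaling laws and a critical batch size.

Their proof, the only one we know of, expands the variance of the average into covariances between pairs of iterates. Such cross-time expansions are standard for least squares [9], and the simplified analysis of Meterez et al. [4] retains them. The resulting formula contains a difference of two sums, and its temporal weights can be negative. Estimating it in [1] takes a comparison between two variance terms, separate upper and lower bounds for frequent and rare rows, and a further argument for the rows in between.

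We expand in innovations instead. This device is classical: Polyak and Juditsky [5] write the averaged error as an initial term plus a weighted sum of noise terms. Orthogonality of those terms is used for least-squares upper bounds in, for example, [6, Appendix A.3]. Closest in method is the work of Zhao, Li and Gu [7], who also weight the noise at each step by a squared averaging filter. Their matching bounds require a spectral feedback condition and a fourth-moment lower bound that one-hot inputs do not satisfy. The scalar second-moment recursion for one-hot inputs appears in [1, 2, 8].

Our contribution is to show that the innovation expansion replaces most of the argument of [1]:

1. **Exact decomposition** (Theorem 3). We obtain the formula of [1], under the same hypotheses, from the Pythagorean theorem and a difference of two squares.

2. **Scaling laws** (Theorem 4). We bound the variance term by term, treating all rows at once. The proof also covers the large step sizes at which the temporal weights are negative.

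Both theorems are numbered as in [1]. The proofs use no result from the cited papers.

## 2. Model and SGD Dynamics

A sample is a pair $(x,y)$ of standard basis vectors of $\mathbb R^V$, with $\mathbb P(x=e_i)=\pi_i$ and $\mathbb P(y=e_j\mid x=e_i)=\pi_{j|i}$. Write $q_i=(\pi_{j|i})_{j=1}^V$. We regard rows of matrices as vectors in $\mathbb R^V$ with the Euclidean norm.

**Assumption 1 (Power-law marginals and conditionals)** *For some $\alpha>0$, we have $\pi_i=i^{-\alpha}/z$, where $z=\sum_{k=1}^Vk^{-\alpha}$. Each $q_i$ is a rearrangement of $(\pi_1,\dots,\pi_V)$.*

The loss of $W\in\mathbb R^{V\times V}$ is $\mathcal L(W)=\frac12\mathbb E\|W^\top x-y\|^2$, and its excess risk is $\mathcal E(W)=\mathcal L(W)-\min\mathcal L$. Put $\sigma^2=1-\sum_j\pi_j^2$.

**Lemma 2 (Population structure)** *Under Assumption 1, for every $i$ and every $u\in\mathbb R^V$,*

$$\mathbb E\big[\|u-y\|^2\mid x=e_i\big]=\|u-q_i\|^2+\sigma^2. \tag{1}$$

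*Consequently,*

$$\mathcal E(W)=\frac12\sum_{i=1}^V\pi_i\|W_{i,:}-q_i\|^2,\qquad \|q_i\|^2=2\mathcal E(0)=1-\sigma^2. \tag{2}$$

SGD with step size $\eta>0$ starts at $W_0=0$ and draws $b\ge1$ fresh independent samples at each step:

$$W_{t+1}=W_t-\frac\eta b\sum_{\ell=1}^b x_t^{(\ell)}\big(W_t^\top x_t^{(\ell)}-y_t^{(\ell)}\big)^\top,\qquad \bar W_T=\frac1T\sum_{t=0}^{T-1}W_t.$$

The error in row $i$ is $\Delta_{i,t}=(W_t)_{i,:}-q_i$. The bias and variance are

$$\mathcal E_{\rm bias}(T)=\mathcal E(\mathbb E\bar W_T),\qquad \mathcal L_{\rm var}(T)=\mathbb E[\mathcal E(\bar W_T)]-\mathcal E_{\rm bias}(T).$$

The stochastic gradient is unbiased and $\nabla\mathcal L$ is affine, so $\mathbb EW_t$ follows gradient descent. The bias is therefore the excess risk of averaged gradient descent.

## 3. Main Results

Define

$$\delta_i=\eta\pi_i,\qquad \phi_i=1-\delta_i,\qquad a_i=\phi_i^2+\frac{\eta^2}{b}\pi_i(1-\pi_i),\qquad \eta_{\max}=\frac{2bz}{b+z-1}.$$

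**Theorem 3 (Exact bias–variance decomposition [1])** *Let Assumption 1 hold and let $0<\eta<\eta_{\max}$. For every $T\ge1$, we have $\mathbb E[\mathcal E(\bar W_T)]=\mathcal E_{\rm bias}(T)+\mathcal L_{\rm var}(T)$ with*

$$\mathcal E_{\rm bias}(T)=\frac{\mathcal E(0)}{T^2}\sum_{i=1}^V\pi_i\Gamma_i(T), \tag{3}$$

$$\mathcal L_{\rm var}(T)=\frac{\mathcal E(0)}{T^2}\sum_{i=1}^V\pi_i\big(S_i^{(a)}(T)-\Gamma_i(T)\big)+\frac{\eta^2(1-2\mathcal E(0))}{2bT^2}\sum_{i=1}^V\frac{\pi_i^2}{1-a_i}S_i^{(1-a)}(T). \tag{4}$$

*Here $\Gamma_i(T)=\big(\frac{1-\phi_i^T}{1-\phi_i}\big)^2$ and*

$$S_i^{(a)}(T)=\sum_{s=0}^{T-1}w_{i,s}a_i^s,\qquad S_i^{(1-a)}(T)=\sum_{s=0}^{T-1}w_{i,s}(1-a_i^s),\qquad w_{i,s}=1+2\sum_{k=1}^{T-1-s}\phi_i^k.$$

The proof, in Appendix B, passes through a second expression for the variance:

$$\mathcal L_{\rm var}(T)=\frac1{2bT^2}\sum_{i=1}^V\sum_{n=1}^{T-1}(1-\phi_i^n)^2\,v_{i,T-1-n},\qquad v_{i,t}:=\sigma^2+(1-\pi_i)\,\mathbb E\|\Delta_{i,t}\|^2. \tag{5}$$

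Away from the stability threshold, the noise level $v_{i,t}$ stays between two constants. Both (3) and (5) are then controlled by the single quantity $1-\phi_i^n$, which has order $\min\{1,n\delta_i\}$.

To state the resulting laws, let $r_{\rm bias}=\mathcal E_{\rm bias}/\mathcal E(0)$ and $r_{\rm var}=\mathcal L_{\rm var}/\mathcal E(0)$. Let $\kappa=\eta/z$, let $i_*=\min\{V,\lfloor(\kappa T)^{1/\alpha}\rfloor\}$ be the active-vocabulary cutoff, and set

$$B(T)=\frac1z\Big(\frac1{\kappa^2T^2}\sum_{i\le i_*}i^\alpha+\sum_{i_*<i\le V}i^{-\alpha}\Big),\qquad U(T)=\frac{i_*}T+\kappa^2T\sum_{i_*<i\le V}i^{-2\alpha}.$$

**Theorem 4 (Bias and variance scaling [1], with explicit constants)** *Let Assumption 1 hold and fix $\varepsilon\in(0,\frac12]$.*

*(a) If $\kappa\le2(1-\varepsilon)$ and $T\ge1$, then*

$$\varepsilon^2B(T)\le r_{\rm bias}(T)\le4B(T).$$

*(b) If $\eta\le(1-\varepsilon)\eta_{\max}$ and $T,V\ge2$, then*

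$$\frac{\varepsilon^2}{16(1+2^\alpha)}\cdot\frac{U(T)}{b\,\mathcal E(0)}\le r_{\rm var}(T)\le\frac2\varepsilon\cdot\frac{U(T)}{b\,\mathcal E(0)}.$$

These hypotheses include every step-size range stated for this theorem in [1]. The range $\eta\le z$ for the bias is (a) with $\varepsilon=\frac12$. The range $\eta\le\min\{z,b/2\}$ for the variance falls under (b) with $\varepsilon=\frac14$, since $\eta/\eta_{\max}\le\frac12(\eta/z+\eta/b)\le\frac34$. The appendices of [1] state both laws for $\eta\le(1-\varepsilon)\eta_{\max}$. This implies the hypothesis of (a) because $\eta_{\max}\le2z$, and any $\varepsilon>\frac12$ may be replaced by $\frac12$. The conditions $T,V\ge2$ are left implicit in [1], and Section 4 shows that they are necessary.

The critical batch size of [1] follows directly. For $V\ge2$, $\eta=z$, $b\ge2z$ and $T\ge V^\alpha$, Theorem 4 gives $r_{\rm bias}\asymp V^{\alpha+1}/(zT^2)$ and $r_{\rm var}\asymp V/(b\,\mathcal E(0)T)$. These expressions balance at $b\asymp zT/(\mathcal E(0)V^\alpha)$.

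The table shows which parts of the original proof are kept and which are removed.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Gradient noise and second moments | One recursion per coordinate (Lemma 10, Proposition 13) | The same recursion, once per row |
| Bias formula | Separate derivation (Propositions 11, 12) | The term $s=0$ of (8) |
| Variance formula | Cross-time covariances, a double-sum identity for $\Gamma_i$, and recombination (Lemma 14, Corollary 15, Appendix E) | The other terms of (8) |
| Bias scaling | A scalar estimate (Appendix F) | The same estimate, (11) |
| Variance scaling | Comparison of two terms, four row-wise bounds, and a middle block (Appendix G, Steps 1–5) | Estimate (11) again, with the noise bound (12) |

## 4. Worked Checks

**Degenerate cases.** If $T=1$, then $\bar W_T=0$. If $V=1$, every sample is the same. In both cases the variance vanishes while $U(T)>0$, so the lower bound in Theorem 4(b) must exclude them.

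**Two iterates.** Row $i$ of $\bar W_2=W_1/2$ is $\eta/2$ times the average of $b$ independent copies of $\mathbf 1\{x=e_i\}\,y$. Each copy has total variance $\pi_i-2\pi_i^2\mathcal E(0)$, so

$$\mathcal L_{\rm var}(2)=\frac{\eta^2}{8b}\sum_i\pi_i^2\big(1-2\pi_i\mathcal E(0)\big).$$

This agrees with (4), where $S_i^{(a)}(2)-\Gamma_i(2)=a_i-\phi_i^2$ and $S_i^{(1-a)}(2)=1-a_i$. It also agrees with (5), where $v_{i,0}=1-2\pi_i\mathcal E(0)$.

**Large steps.** The weight $w_{1,T-2}=3-2\kappa$ is negative for $\kappa>\frac32$, and some such step sizes are stable when $b>3(z-1)$. Appendix G of [1] uses nonnegativity of the weights. As written, it therefore does not cover the whole range stated in that appendix, although the range in the main text of [1] is unaffected. The weights in (5) are squares, so this issue does not arise.

## 5. Conclusion

The exact risk of averaged SGD on the linear bigram model is a Pythagorean identity for the innovations of each row. Collecting its terms by iterate gives the formula of Bian, Drusvyatskiy and Wang. Leaving them indexed by innovation gives a nonnegative sum, from which the scaling laws follow term by term.

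## Appendix A. Proof of Lemma 2 (Population structure)

**Proof** Given $x=e_i$, the vector $y$ has mean $q_i$ and norm one. The left side of (1) is thus

$$\|u\|^2-2\langle u,q_i\rangle+1=\|u-q_i\|^2+1-\|q_i\|^2,$$

and $1-\|q_i\|^2=\sigma^2$ by Assumption 1. Taking $u=W_{i,:}$ and summing with weights $\pi_i/2$ gives the formula for $\mathcal E(W)$. Setting $W=0$ gives the rest of (2). ∎

## Appendix B. Proof of the Bias–Variance Decomposition (Theorem 3)

**Proof** Fix a row $i$ and drop it from the subscripts. Put

$$\xi_t=\Delta_t-\phi\Delta_{t-1},\qquad m_t=\mathbb E\|\Delta_t\|^2,\qquad h_n=1+\phi+\dots+\phi^{n-1},$$

with $\Delta_{-1}=0$ and $h_0=0$. Then $\xi_0=\Delta_0=-q$ and $m_0=2\mathcal E(0)$, and $h_n=1+\phi h_{n-1}$ for $n\ge1$.

**Step 1: The innovations $\xi_t$ are orthogonal.** Let $t\ge0$ and condition on $W_0,\dots,W_t$. Row $i$ of a single-sample gradient is $g=\mathbf 1\{x=e_i\}(q+\Delta_t-y)$. It has mean $\pi\Delta_t$ and, by (1), mean squared norm $\pi(\|\Delta_t\|^2+\sigma^2)$. The innovation $\xi_{t+1}$ is $-\eta$ times the average of $b$ independent copies of $g-\pi\Delta_t$. It therefore has conditional mean zero, and taking full expectations gives

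$$\mathbb E\|\xi_{t+1}\|^2=\frac{\eta^2}{b}\big(\pi(m_t+\sigma^2)-\pi^2m_t\big)=\frac{\eta^2\pi}{b}\,v_t. \tag{6}$$

Having conditional mean zero, $\xi_{t+1}$ is orthogonal in $L^2$ to $\xi_0,\dots,\xi_t$ and to $\Delta_t$. In particular,

$$\mathbb E\|\xi_s\|^2=m_s-\phi^2m_{s-1}\qquad(s\ge0). \tag{7}$$

**Step 2: The Pythagorean identity.** We have

$$\sum_{s=0}^{T-1}\Delta_s=\sum_{s=0}^{T-1}h_{T-s}\,\xi_s,$$

because the coefficient of $\Delta_s$ on the right is $h_{T-s}-\phi h_{T-s-1}=1$. By orthogonality and (7),

$$\mathbb E\Big\|\sum_{s=0}^{T-1}\Delta_s\Big\|^2=\sum_{s=0}^{T-1}h_{T-s}^2\,\mathbb E\|\xi_s\|^2=\sum_{s=0}^{T-1}w_s\,m_s, \tag{8}$$

because the coefficient of $m_s$ is $h_{T-s}^2-\phi^2h_{T-s-1}^2=1+2\phi h_{T-s-1}=w_s$.

By (2), this row contributes $\pi/(2T^2)$ times (8) to $\mathbb E[\mathcal E(\bar W_T)]$. Only $\xi_0$ has nonzero mean, so the bias comes from the term $s=0$ of the middle sum. That term is $h_T^2m_0=2\mathcal E(0)\Gamma(T)$, which proves (3). The other terms give (5), by (6) and the identity $\eta\pi h_n=1-\phi^n$ with $n=T-s$. So far, $\eta>0$ has been arbitrary.

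**Step 3: The second moments.** Equations (6) and (7) give $m_{t+1}=am_t+\eta^2\pi\sigma^2/b$. By the definition of $a$, and since $\pi\le1/z$ and $b\ge1$,

$$1-a=\delta(2-\theta),\qquad\text{where}\quad\theta:=\eta\Big(\pi+\frac{1-\pi}b\Big)\le\frac{2\eta}{\eta_{\max}}<2. \tag{9}$$

Hence $0\le a<1$, and the recursion has the solution

$$m_s=a^s\,2\mathcal E(0)+(1-a^s)\,m_\infty,\qquad m_\infty:=\frac{\eta^2\pi\sigma^2}{b(1-a)}. \tag{10}$$

The right side of (8) therefore equals $2\mathcal E(0)S^{(a)}(T)+m_\infty S^{(1-a)}(T)$. Multiply by $\pi/(2T^2)$, sum over the rows, and subtract (3). Since $\sigma^2=1-2\mathcal E(0)$, the result is (4). ∎

## Appendix C. Proof of the Bias and Variance Scaling Laws (Theorem 4)

**Proof** Put $\mu_{i,n}=\min\{1,n\delta_i\}$. Since $\delta_i=\kappa i^{-\alpha}$, we have $T\delta_i\ge1$ exactly when $i\le i_*$. Thus

$$B(T)=\sum_{i=1}^V\pi_i\Big(\frac{\mu_{i,T}}{T\delta_i}\Big)^2,\qquad U(T)=\frac1T\sum_{i=1}^V\mu_{i,T}^2.$$

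**Step 1: A scalar estimate and the bias.** In both parts, $0<\delta_i\le2-2\varepsilon$. We claim that for all $n\ge1$,

$$\varepsilon\,\mu_{i,n}\le1-\phi_i^n\le2\mu_{i,n}. \tag{11}$$

If $\delta_i\le1$, Bernoulli's inequality gives

$$\max\{0,1-n\delta_i\}\le\phi_i^n\le(1+\delta_i)^{-n}\le(1+n\delta_i)^{-1},$$

so $\mu_{i,n}/2\le1-\phi_i^n\le\mu_{i,n}$. If $\delta_i>1$, then $\mu_{i,n}=1$ and $|\phi_i^n|\le1-2\varepsilon$. This proves (11).

Formula (3), which was proved for every $\eta>0$, reads $r_{\rm bias}(T)=\sum_i\pi_i\big((1-\phi_i^T)/(T\delta_i)\big)^2$. Applying (11) with $n=T$ proves (a).

**Step 2: The noise level.** Under the hypotheses of (b), we claim that

$$\frac1{1+2^\alpha}\le v_{i,t}\le\frac1\varepsilon. \tag{12}$$

For the lower bound, $v_{i,t}\ge\sigma^2\ge1-\pi_1=1-1/z$, and $z\ge1+2^{-\alpha}$ because $V\ge2$. For the upper bound, drop the row index. By (10), $v_t$ is a convex combination of $v_0\le\sigma^2+2\mathcal E(0)=1$ and

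$$\sigma^2+(1-\pi)m_\infty=\sigma^2\Big(1+\frac{\theta-\delta}{2-\theta}\Big)=\sigma^2\,\frac{2-\delta}{2-\theta}\le\frac1\varepsilon.$$

Here we used (9), which also gives $2-\theta\ge2\varepsilon$.

**Step 3: The variance.** For $1\le n\le T$, we have $\frac nT\mu_{i,T}\le\mu_{i,n}\le\mu_{i,T}$. For $T\ge2$, we have $\sum_{n=1}^{T-1}n^2=\frac16(T-1)T(2T-1)\ge T^3/8$. Hence (11) gives, for every row,

$$\frac{\varepsilon^2}{8}\,T\mu_{i,T}^2\le\sum_{n=1}^{T-1}(1-\phi_i^n)^2\le4T\mu_{i,T}^2.$$

Inserting this and (12) into (5) yields

$$\frac{\varepsilon^2}{16(1+2^\alpha)}\cdot\frac{U(T)}b\le\mathcal L_{\rm var}(T)\le\frac2\varepsilon\cdot\frac{U(T)}b.$$

Dividing by $\mathcal E(0)$ proves (b). ∎
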